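\documentclass{llncs}
\usepackage{amsmath,amssymb}

\begin{document}
\title{A Short Equilibrium Proof for Referral-Embedded Provision Point
Mechanisms with Fixed Plans}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
A provision point mechanism builds a public project if pledges reach a target.
Chandra, Gujar and Narahari introduced two such mechanisms, REPP-R and REPP-S,
which reward pledges and referrals when the target is missed. Their main
theorems assert that if all agents refer their neighbors and share the target
within certain caps, the result is an equilibrium. After correcting a misprint
in the caps, we prove this for both mechanisms by one change of variable and
one deviation inequality. The proof uses no referral trees and no backward
induction, and it removes the network diameter from the hypothesis. We take
strategies to be fixed plans, which the other agents carry out when one agent
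deviates. Sub-game perfection in REPP-S then means that after any history, every
continuation of the prescribed form that meets the target is an equilibrium.
Two-agent examples show that the assertions are false if a withheld referral can
remove a contributor, or if sub-game perfection has its textbook meaning. For
that meaning we prove a substitute: under the original hypothesis, with a fixed
pool of agents, commonly known values, finitely many turns and a small enough
unit of money, REPP-S has pure sub-game perfect equilibria and all of them fund
the project.
\end{abstract}

\section{Introduction}
In civic crowdfunding, residents pay voluntarily for a project, such as a park,
that benefits them whether they pay or not. A campaign can fail because they
free ride, and also because they never hear of it. The Referral-Embedded
Provision Point Mechanisms of Chandra, Gujar and Narahari \cite{cgn} address
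both causes. A campaign runs as follows.
\begin{enumerate}
\item \emph{Announcement}: a target and a deadline are published.
\item \emph{Pledges and referrals}: each agent may pledge money and tell his
neighbors about the campaign.
\item \emph{Success}: if the target is met, the pledges pay for the project and
there are no bonuses.
\item \emph{Failure}: otherwise the pledges are returned, and a sponsor pays each
agent a \emph{refund bonus} for his own pledge and a \emph{referral bonus} for
the pledges he brought in.
\end{enumerate}
The refund bonus is a share of a fixed budget in REPP-R and is set by a
prediction market in REPP-S. This paper shortens their equilibrium analysis.

\section{Problem Statement, Related Work, Our Contributions}
\subsubsection{Problem Statement:}
The main result of \cite{cgn} comes in two versions, Theorem~2 for REPP-R and
Theorem~3 for REPP-S. Consider $n$ agents of total value $\vartheta_N$ in a
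network of diameter $d$, with referral bonuses below $\sigma$. Both versions
assume
\begin{equation}\label{eq:old}
\sigma<\frac{\vartheta_N-\tau}{nd},
\end{equation}
where $\tau$ is the target plus the refund budget (see Section~\ref{sec:mech}).
Both concern the profiles in which every agent refers all his neighbors and
contributes on arrival an amount within an explicit cap, and the total equals
the target. These profiles are asserted to be Nash equilibria of REPP-R and
sub-game perfect equilibria of REPP-S. We look for one short, complete proof.

\subsubsection{Challenges in Reading the Statement:}
The caps are printed as $\min(0,\cdot)$. No profile with such caps meets a
positive target, so the printed theorems are vacuous. The proofs in \cite{cgn}
explain that an agent with a negative bound contributes nothing, so we use
$\max(0,\cdot)$.

One must also say what the others do when an agent deviates. A strategy in
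\cite{cgn} consists of an amount, a time and a set of referrals, and the
equilibrium definitions hold the others' strategies fixed. After their first
step, the proofs treat the whole population as participating. We therefore let
the others carry out their plans, and in sub-games we retain the theorem's
condition that the total equals the target. This is weaker than textbook
sub-game perfection. Section~\ref{sec:limits} shows that the stronger readings
are false.

\subsubsection{Related Work in Crowdfunding:}
Provision point games were analyzed by Bagnoli and Lipman \cite{bl}, and bonuses
on failure were proposed by Tabarrok \cite{tab}. REPP-R extends the mechanism of
Zubrickas \cite{zub}. His equilibrium condition compares an agent's funded
utility with the best bonus available from making the project fail, and our proof
rests on the same comparison. REPP-S extends the mechanism of \cite{pps}, which
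uses the markets of Abernethy, Chen and Vaughan \cite{acv}. The telescoping of
securities below is the path independence of those markets, also used in
\cite{pps,cgn}.

Apart from \cite{cgn}, the closest argument we know is that of Damle et
al.\ \cite{dmgc}. For schemes without referrals, they single out monotonicity of
the refund in amount and in time, and we use both properties. Their treatment of
sub-games, like those in \cite{cgn,dg}, appeals to backward induction.

\subsubsection{Related Work in Sequential Contribution:}
That early movers can shift the cost of a public good onto later ones is well
known; see Admati and Perry \cite{ap} and Varian \cite{var}. Example~\ref{ex:react}
and Theorem~\ref{thm:spe} apply this idea to REPP-S.

\subsubsection{Our Contributions:}
The analysis in \cite{cgn} has a four-step proof, a five-step proof, and a
worst-case study of referral trees for each mechanism. For fixed plans we replace
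all of these by one two-step proof (Theorem~\ref{thm:main}). We measure a
contribution by its \emph{stake}. In this unit the two caps coincide, and
constructing an equilibrium amounts to dividing $\tau$ among the agents. The
factor $d$ in \eqref{eq:old} disappears, and the referral bonus need not be
smooth, monotone or concave.

Sections~\ref{sec:setup} and~\ref{sec:mech} define the game and the stakes, and
Section~\ref{sec:proof} gives the proof. Section~\ref{sec:limits}, which the
proof does not use, contains the counterexamples and a funding theorem for a
finite version of REPP-S with a fixed pool and commonly known values.

\section{Notation, Setup, and Assumptions}\label{sec:setup}
\subsubsection{Notation:}
The agents $N=\{1,\dots,n\}$, $n\ge2$, form a connected network, so $d\ge1$, and
news held by one agent reaches everyone if all refer. Agent $i$ has neighbors
$N_i$ and value $\theta_i\ge0$, and $\vartheta_N=\sum_i\theta_i$. The target is
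$h^0>0$ and the deadline is $T$. Agents arrive at times
$a_1\le\dots\le a_n\le T$. Simultaneous pledges are processed in order of index.

A \emph{plan} $\psi_i=(x_i,t_i,M_i)$ consists of one pledge $x_i\ge0$, a time
$t_i\in[a_i,T]$, and referrals $M_i\subseteq N_i$. REPP-R is a simultaneous game
in which times play no role. In REPP-S a pledge is cut down to the amount
outstanding if it exceeds it, and utilities depend on the amounts accepted. With
$\chi$ the total contribution, agent $i$ has utility
\begin{equation}\label{eq:u}
u_i=\begin{cases}
\theta_i-x_i & \text{if }\chi\ge h^0\quad\text{(funded)},\\
b_i+s_i & \text{if }\chi<h^0\quad\text{(unfunded)}.
\end{cases}
\end{equation}
The refund bonus $b_i$ is defined in Section~\ref{sec:mech}. The referral bonus
is $s_i=s(R_i)$, where $R_i$ totals the contributions (REPP-R) or securities
(REPP-S) of the agents whose referral is credited to $i$.

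\medskip\noindent
\textsc{Assumption-1 (Bounded Referral Bonus)}: $0\le s(R)<\sigma$ for all
$R\ge0$.

\smallskip\noindent
\textsc{Assumption-2 (Fixed Plans)}: when one agent changes his plan, the others
still carry out theirs. In particular, withholding a referral affects bonuses but
removes no contributor.

\section{Referral-Embedded Provision Point Mechanisms}\label{sec:mech}
\subsection{REPP-R}
The sponsor offers a budget $B>0$. The refund bonus is $b_i=Bx_i/\chi$, read as
$0$ if $x_i=0$. The cap and the threshold are
\[
\bar x_i=\max\Big\{0,\ \frac{\theta_i-\sigma}{1+B/h^0}\Big\},
\qquad \tau=h^0+B .
\]

\subsection{REPP-S}
A market with cost function $C_0:\mathbb R\to\mathbb R$ issues securities that
pay one unit on failure. Their number $q$ starts at $0$. A contribution $x_i$
made in state $q$ buys
\begin{equation}\label{eq:r}
r_i=C_0^{-1}\big(x_i+C_0(q)\big)-q
\end{equation}
new securities, and $b_i=r_i-x_i$. Referral bonuses are settled at the deadline
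and do not move $q$. The cap in state $q$ and the threshold are
\[
\bar x_i=\max\big\{0,\ C_0(\theta_i-\sigma+q)-C_0(q)\big\},
\qquad \tau=C_0^{-1}\big(h^0+C_0(0)\big).
\]

\noindent
\textsc{Assumption-3 (Cost Function)}: $C_0$ is convex, nondecreasing, and
strictly increasing on $[0,\infty)$. At $q=0$, the bonus $r_i-x_i$ is strictly
increasing in $x_i\in[0,h^0]$.

\smallskip
Every cost function admitted in \cite{cgn} qualifies. Its information
incorporation condition is midpoint convexity \cite{acv}, which with continuity
gives convexity. No arbitrage makes $C_0$ nondecreasing, and \eqref{eq:r}
presupposes that it is invertible. The last property follows from the liquidity
requirement of \cite[Section~6.1]{cgn}.

\subsection{Stakes}
For $y\in[0,h^0]$ put
\[
G(y)=\begin{cases}
(1+B/h^0)\,y & \text{in REPP-R},\\
C_0^{-1}\big(y+C_0(0)\big) & \text{in REPP-S},
\end{cases}
\qquad F(y)=G(y)-y .
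\]
Both functions are continuous, concave and strictly increasing, with $G(0)=0$ and
$G(h^0)=\tau$. In REPP-S this follows from \textsc{Assumption-3}, since the
inverse of an increasing convex function is concave.

The \emph{stake} of a contribution $x$, made when $y$ has been collected, is
\[
w=G(y+x)-G(y).
\]
In REPP-R it equals $(1+B/h^0)x$. In REPP-S, \eqref{eq:r} says that each
contribution raises $C_0(q)$ by its own amount. Hence $q=G(y)$, the stake is the
number of securities bought, $x=C_0(q+w)-C_0(q)$, and the refund bonus is
$F(y+x)-F(y)$. In both mechanisms the cap therefore reads
\begin{equation}\label{eq:cap}
x_i\le\bar x_i\quad\Longleftrightarrow\quad
w_i\le c_i:=\max\{0,\theta_i-\sigma\}.
\end{equation}

\section{Equilibrium Analysis of REPP-R and REPP-S}\label{sec:proof}
A \emph{history} records arbitrary play up to some moment. In REPP-R there is
only the empty history. A \emph{continuation} gives a plan to each agent who has
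yet to contribute. It is an \emph{equilibrium} if none of these agents gains by
changing his own plan.

\begin{definition}
A continuation is \emph{conforming} if each of its agents refers all his
neighbors and pledges $x_i\le\bar x_i$ at the earliest time open to him, and all
pledges, including those in the history, add up to $h^0$.
\end{definition}
The conforming continuations of the empty history, or \emph{conforming
profiles}, are the profiles of \cite[Theorems 2 and 3]{cgn} with the caps
corrected.

\begin{theorem}\label{thm:main}
Under \textsc{Assumptions 1--3}, the following hold in REPP-R and REPP-S.
\begin{enumerate}
\item[(a)] After any history, every conforming continuation is an equilibrium. In
particular, every conforming profile is a Nash equilibrium.
\item[(b)] A conforming profile exists if $\sigma\le(\vartheta_N-\tau)/n$, and
hence if \eqref{eq:old} holds.
\end{enumerate}
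\end{theorem}

\begin{proof}
Step 1 proves (a) and Step 2 proves (b).

\smallskip\noindent\underline{Step 1}:
Suppose agent $i$ is to pay $x$, with stake $w$, when $y$ has been collected. His
utility is $\theta_i-x$, and the other pledges total $h^0-x$. Let him switch to
any plan, under which he contributes $x'$. If the project is still funded, then
$x'\ge x$ and he gains nothing.

Otherwise no pledge is cut, so $x'<x$. Then $w>0$, and \eqref{eq:cap} gives
$w\le\theta_i-\sigma$. We claim that his new refund bonus $b'$ is at most $w-x$.
In REPP-R, either $b'=0$ or
\[
b'=\frac{Bx'}{h^0-x+x'}\le\frac{Bx}{h^0}=w-x .
\]
In REPP-S he cannot move earlier, so he contributes when some $y'\ge y$ has been
collected. As $F$ is concave and increasing,
\[
b'=F(y'+x')-F(y')\le F(y+x')-F(y)\le F(y+x)-F(y)=w-x .
\]
Whomever he refers, his new utility is below $w-x+\sigma\le\theta_i-x$.

\smallskip\noindent\underline{Step 2}:
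Since $\sum_i c_i\ge\vartheta_N-n\sigma\ge\tau$, there are $w_i\in[0,c_i]$ with
sum $\tau$. Define $x_i\ge0$ by
\[
x_1+\dots+x_i=G^{-1}(w_1+\dots+w_i)\qquad(1\le i\le n).
\]
Under the plans $(x_i,a_i,N_i)$, agent $i$ has stake $w_i$ and
$\chi=G^{-1}(\tau)=h^0$. By \eqref{eq:cap}, this profile conforms. \qed
\end{proof}

\subsubsection{Explanation:}
A stake covers an agent's pledge together with any refund bonus he could get by
making the project fail. The cap sets aside a further $\sigma$ of his value to
cover the referral bonus. Each agent receives just one referral bonus, so the
shape of the referral tree is irrelevant. Step 1 uses nothing about the others
except their total pledge, so it applies after any history without an induction.
Since the stakes of a conforming profile add up to $\tau$, Step 2 also shows that
such a profile exists exactly when $\sum_i c_i\ge\tau$.

The proofs in \cite{cgn} make one further claim about all equilibria.
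Theorem~\ref{thm:main} does not need it, but it is quickly verified.

\begin{proposition}\label{prop:all}
Under \textsc{Assumptions 1--3}, every pure Nash equilibrium of either mechanism
has $\chi=h^0$.
\end{proposition}
\begin{proof}
If $\chi>h^0$, which can happen only in REPP-R, a contributor gains by paying
slightly less. If $\chi<h^0$, take an agent with the smallest pledge in REPP-R, or
the agent processed last in REPP-S. A slight increase in his pledge leaves the
project unfunded and strictly raises his refund bonus. It changes nobody else's
contribution or securities, so his referral bonus stays the same. \qed
\end{proof}

\section{Impact of Dropping Fixed Plans}\label{sec:limits}
The examples have two adjacent agents with $a_1<a_2$, and use
$h^0=B=\sigma=1$, $s=\tanh$ and $C_0(q)=\ln(1+e^q)$. Both functions are proposed
in \cite{cgn}. In REPP-S we get $F(y)=\ln(2-e^{-y})$. Thus $\tau\le2$ in both
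mechanisms, and \eqref{eq:old} holds whenever $\vartheta_N>4$.

\subsection{Referrals That Control Participation}
\begin{example}\label{ex:gate}
Let $\theta=(1/4,10)$, and suppose that agent 2 can contribute only if agent 1
refers him. The pledges $(0,1)$ conform. Any funded outcome gives agent 1 at most
$1/4$. By referring nobody and pledging $1/2$, he gets $1$ in REPP-R and
$F(1/2)>0.33$ in REPP-S. So no pure Nash equilibrium of either mechanism funds the
project.
\end{example}
Connectedness of the network therefore cannot replace \textsc{Assumption-2}.
Step 1 does still apply to every agent whose silence would neither remove nor
delay anyone else.

\subsection{Agents Who React}
\begin{example}\label{ex:react}
In REPP-S let $\theta=(10,10)$, with both agents aware of the campaign. The pledges
$(1,0)$ conform. Suppose agent 1 pays $1/2$ instead. Agent 2 gets $9.5$ by paying
the remainder, and less than $F(1)+\sigma<2$ otherwise. So his plan to pay nothing
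is not optimal after this history. Every strategy that is optimal there completes
the project, and this makes the deviation of agent 1 profitable. Hence $(1,0)$ is
not the outcome of any sub-game perfect equilibrium in the textbook sense.
\end{example}

With real-valued pledges, such an equilibrium need not even exist. Take
$\theta=(10,1/4)$ and let agent 1 pay $1/2$. Agent 2 gets negative utility by
completing the project, and his bonus increases strictly on $[0,1/2)$. He has no
best response.

The conclusion that the project is funded survives in the following \emph{finite
version} of REPP-S. Money comes in units $\delta>0$, and $h^0$ is a multiple of
$\delta$. Values are commonly known. There is a fixed finite sequence of turns,
with at least one for each agent. On his turn an agent sees all earlier moves and
may make referrals, which affect only bonuses. If he has not yet contributed, he
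either passes or contributes a positive multiple of $\delta$, up to the amount
outstanding. Strategies may depend on the whole history.

\begin{theorem}\label{thm:spe}
Let \textsc{Assumptions 1} and \textsc{3} hold, and let
$\vartheta_N\ge\tau+n(\sigma+\delta)$, as \eqref{eq:old} ensures for all small
$\delta$. Then the finite version of REPP-S has a pure sub-game perfect
equilibrium in the textbook sense, and every such equilibrium funds the project.
\end{theorem}

\begin{proof}
The game is finite with perfect information, so backward induction yields a pure
sub-game perfect equilibrium. Fix any one. Put
$e_j=\max\{0,\theta_j-\sigma-\delta\}$. At a node, let $y$ be the amount collected
and $P$ the set of agents who have not contributed and still have a turn. Call the
node \emph{safe} if
\[
G(y)+\sum_{j\in P}e_j\ge\tau .
\]
The root is safe, and a safe terminal node is funded. We show that equilibrium
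play from every safe node funds the project.

If not, take a deepest safe node from which it fails. Let $i$ be the mover and
$x\ge0$ his payment there. Play also fails from the next node, so that node is
unsafe. Hence $i$ has left $P$, and $x$ is his final contribution. Let $x^*$ be
the least nonnegative multiple of $\delta$ with
$G(y+x^*)+\sum_{j\in P\setminus\{i\}}e_j\ge\tau$. Then
$x+\delta\le x^*\le h^0-y$. By minimality of $x^*$ and safety of the node,
\[
0\le G(y+x^*-\delta)-G(y)<e_i ,
\]
so $e_i=\theta_i-\sigma-\delta$. As $F$ is increasing, the equilibrium utility of
$i$ is below
\[
F(y+x^*-\delta)-F(y)+\sigma<e_i-(x^*-\delta)+\sigma=\theta_i-x^* .
\]
But paying $x^*$ leads to a deeper safe node, from which the project is funded.
This gives him $\theta_i-x^*$, a contradiction. \qed
\end{proof}

\section{Conclusion}
With corrected caps and fixed plans, the two equilibrium theorems of \cite{cgn}
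reduce to two facts. An agent whose stake is at most $\max\{0,\theta_i-\sigma\}$
has no profitable deviation, and the stakes add up to $\tau$.
Table~\ref{tab:key} lists what holds under each reading.

\begin{table}
\centering\small
\begin{tabular}{|p{3.3cm}|p{5.9cm}|p{2.2cm}|}\hline
\textbf{Setting} & \textbf{Conclusion} & \textbf{Where}\\\hline
Fixed plans, both mechanisms &
Conforming continuations are equilibria; a conforming profile exists if
$\vartheta_N\ge\tau+n\sigma$ & Theorem~\ref{thm:main}\\\hline
Referrals control participation, both mechanisms &
There may be no funded pure equilibrium, even under \eqref{eq:old} &
Example~\ref{ex:gate}\\\hline
Reacting agents, REPP-S &
A conforming profile need not be a sub-game perfect outcome &
Example~\ref{ex:react}\\\hline
Reacting agents, finite version of REPP-S &
All pure sub-game perfect equilibria are funded if
$\vartheta_N\ge\tau+n(\sigma+\delta)$ & Theorem~\ref{thm:spe}\\\hline
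\end{tabular}
\caption{Results under each reading}\label{tab:key}
\end{table}

\end{document}
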